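# A Short Convergence Proof for Bundle Methods in Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teo, Vishwanathan, Smola and Le (2010) showed that their bundle method minimizes a regularized risk to precision $\epsilon$ in $O(1/\epsilon)$ iterations, and in $O(\log(1/\epsilon))$ iterations when the objective has a bounded Hessian. We derive their theorem from one inequality, Taylor's bound for the minimum of a mixture of two cuts. Applied to an old cut, the inequality identifies the current iterate. Applied to the new cut, it gives the progress of the iteration. The proof needs no duality theorem, subdifferential calculus, lemma on recurrences, or division into phases. It keeps the original constants and the original local curvature assumption, which is weaker than the strong convexity used in later analyses. The resulting iteration counts do not depend on the starting point.

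**Keywords:** bundle methods, cutting plane method, conditional gradient method, rates of convergence

## 1. Introduction

Support vector machines, logistic regression and many other estimators are trained by solving

$$\min_w J(w) := \lambda\Omega(w) + R_{\rm emp}(w), \tag{1}$$

where $\lambda>0$, the regularizer $\Omega$ is a simple convex function, and the empirical risk $R_{\rm emp}$ is convex but costly to evaluate. The Bundle Method for Regularized Risk Minimization (BMRM) keeps $\Omega$ intact and replaces $R_{\rm emp}$ by the maximum of its linearizations at past iterates.

The main result of Teo et al. (2010) is a lower bound on the progress of each iteration (their Theorem 4), together with the iteration counts that follow from it (their Theorem 5). Their proof passes through the Lagrange dual of the subproblem and five lemmas. Shorter arguments have since been found for strongly convex regularizers. The theorem, however, bounds the curvature of the Fenchel dual $\Omega^*$ only on a polytope determined by the observed subgradients, and so it also covers regularizers that are not strongly convex.

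We give a short proof in this generality. The estimate behind it is the classical one for the conditional gradient method. Our point is that, when it is written for mixtures of cuts, it also does the work of the duality theory that usually precedes it. Beyond elementary calculus, we use only the existence of extrema on compact sets.

The paper is organized as follows. Section 2 describes the algorithm, proves the basic inequality and states the convergence theorems, which carry the same numbers as in Teo et al. (2010). Section 3 discusses earlier proofs, and Section 4 summarizes what has been simplified. Appendix A completes the proofs. Appendix B shows that the iteration counts printed by Teo et al. need three small repairs.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $w^{(j)}$ for the $j$-th coordinate of $w$, and $e_j$ for the $j$-th unit vector. The regularizer $\Omega:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The risk $R_{\rm emp}$ is finite and has subgradients on $\mathcal W:=\operatorname{dom}\Omega$. Functions of $w$ are considered on $\mathcal W$, and $\min f$ denotes the minimum value of $f$ there.

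## 2. Bundle Methods

### 2.1 The BMRM Algorithm

Start from any $w_0\in\mathcal W$. For $t=1,2,\dots$, choose $a_t\in\partial R_{\rm emp}(w_{t-1})$, put $b_t:=R_{\rm emp}(w_{t-1})-\langle w_{t-1},a_t\rangle$, and define

$$
\begin{aligned}
&\text{(cut)} && f_t(w):=\lambda\Omega(w)+\langle w,a_t\rangle+b_t,\\
&\text{(model)} && J_t:=\max(f_1,\dots,f_t),\\
&\text{(iterate)} && w_t:=\operatorname*{argmin}_w J_t(w),\\
&\text{(lower and upper bounds)} && L_t:=J_t(w_t),\qquad U_t:=\min_{0\le i\le t}J(w_i),\\
&\text{(gap)} && \epsilon_t:=U_t-L_t.
\end{aligned}
$$

The algorithm stops at the first index $n$ with $\epsilon_n\le\epsilon$. For the analysis we let it run forever.

Each cut $f_{t+1}$ lies below $J$ and touches it at $w_t$. Thus $L_t\le\inf J\le U_t$, the sequence $L_t$ is nondecreasing, and $U_t$ is nonincreasing. In particular,

$$\gamma_t:=f_{t+1}(w_t)-L_t\ \ge\ \epsilon_t\ \ge\ 0\qquad\text{and}\qquad \epsilon_t-\epsilon_{t+1}\ \ge\ L_{t+1}-L_t\ \ge\ 0. \tag{2}$$

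Teo et al. also study a variant with a line search, which generalizes a method of Franc and Sonnenburg (2008). Fix $\theta\in(0,1]$ and put $w_0^b=w_0^c=w_0$. After computing $w_t$, let $w_t^b$ minimize $J$ on the line through $w_{t-1}^b$ and $w_t$. The next cut is taken at $w_t^c:=(1-\theta)w_t^b+\theta w_t$ instead of $w_t$, and the upper bound is $U_t:=J(w_t^b)$.

### 2.2 Mixtures of Cuts

**Definition 1 (Fenchel Dual)** *For $\mu\in\mathbb R^d$, let $\Omega^*(\mu):=\sup_w\{\langle w,\mu\rangle-\Omega(w)\}$.*

Like Teo et al., we assume throughout that $\Omega^*$ is finite and twice differentiable. The supremum is then attained: the lower semicontinuous function $\Omega(w)-\langle w,\mu\rangle$ is at least $\pm w^{(j)}-\Omega^*(\mu\pm e_j)$, so its sublevel sets are compact. Any maximizer $u$ equals $\nabla\Omega^*(\mu)$, because the affine function $\langle u,\cdot\rangle-\Omega(u)$ touches $\Omega^*$ from below at $\mu$.

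Let $\mathcal F_t$ be the set of *mixtures* of the first $t$ cuts. These are the functions $f=\lambda\Omega+\langle\cdot,a_f\rangle+b_f$, indexed by the pairs $(a_f,b_f)$ in the convex hull of $(a_1,b_1),\dots,(a_t,b_t)$. Every such $f$ lies below $J_t$. By the preceding paragraph it has a unique minimizer $w_f$, and

$$\min f=b_f-\lambda\Omega^*(-a_f/\lambda),\qquad w_f=\nabla\Omega^*(-a_f/\lambda). \tag{3}$$

Curvature will matter only on the polytope $M_t:=-\lambda^{-1}\operatorname{conv}\{a_1,\dots,a_t\}$.

**Lemma 2** *Suppose that $\|\nabla^2\Omega^*\|\le H^*$ on $M_t$. For all $f,g\in\mathcal F_t$ and $\eta\in[0,1]$,*

$$\min\big[(1-\eta)f+\eta g\big]\ \ge\ \min f+\eta\big(g(w_f)-\min f\big)-\frac{H^*\eta^2}{2\lambda}\|a_g-a_f\|^2. \tag{4}$$

**Proof** Put $s=a_g-a_f$. By (3), the left side equals $b_f+\eta(b_g-b_f)-\lambda\Omega^*\big(-(a_f+\eta s)/\lambda\big)$. At $\eta=0$ its value is $\min f$ and its derivative is $b_g-b_f+\langle w_f,s\rangle=g(w_f)-\min f$. Its second derivative on $[0,1]$ is at least $-H^*\|s\|^2/\lambda$. Taylor's theorem gives (4). ■

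We first apply the lemma to the old cuts.

**Corollary 3** *Under the same assumption, some $f\in\mathcal F_t$ has $w_f=w_t$ and $\min f=L_t$.*

**Proof** By (3) and compactness, we can choose $f\in\mathcal F_t$ with the largest minimum. For $g=f_i$ with $i\le t$, the left side of (4) is then at most $\min f$. Cancel $\min f$, divide by $\eta$ and let $\eta\downarrow0$ to get $f_i(w_f)\le\min f$. Hence $J_t(w_f)\le\min f$. Since $J_t\ge f$, the point $w_f$ is the unique minimizer of $J_t$, and the two minima agree. ■

### 2.3 Convergence Analysis

The rates come from applying the lemma once more, to the mixture of Corollary 3 and the new cut. For positive constants $G$, $H^*$ and $H$, write

$$C:=\frac{4G^2H^*}{\lambda},\qquad \kappa:=\frac{HH^*}{\lambda}.$$

The theorems below are proved in Appendix A.

**Theorem 4** *Let $t\ge1$. Suppose that all subgradients of $R_{\rm emp}$ on $\mathcal W$ have norm at most $G$, and that $\|\nabla^2\Omega^*\|\le H^*$ on $M_{t+1}$. Then*

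$$\epsilon_t-\epsilon_{t+1}\ \ge\ \frac{\epsilon_t}{2}\min\Big(1,\frac{\lambda\epsilon_t}{4G^2H^*}\Big). \tag{5}$$

*If also $\|\nabla^2J\|\le H$ on $\mathbb R^d$, then*

$$\epsilon_t-\epsilon_{t+1}\ \ge\ \frac{\lambda\epsilon_t}{4HH^*}. \tag{6}$$

Teo et al. state the smooth part in three cases, all of which are contained here. The decrease $\epsilon_t/2$ for $\epsilon_t>C$ is (5). The decrease $\lambda/(8H^*)$ for $C\ge\epsilon_t\ge H/2$ follows from (6). Their remaining case is (6) itself.

**Theorem 5** *Suppose that the bounds $G$ and $H^*$ of Theorem 4 hold at every iteration. Then $\epsilon_t\le 2C/(t+2)$ for all $t\ge2$, and for $0<\epsilon<C$ the algorithm stops after*

$$n\ \le\ \frac{8G^2H^*}{\lambda\epsilon} \tag{7}$$

*iterations. If also $\|\nabla^2J\|\le H$ on $\mathbb R^d$, then $\epsilon_t\le Ce^{-t/(4\kappa)}$ for all $t\ge2$, and for every $\epsilon>0$,*

$$n\ \le\ \max\Big(2,\ \Big\lceil\frac{4HH^*}{\lambda}\log\frac{4G^2H^*}{\lambda\epsilon}\Big\rceil\Big). \tag{8}$$

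**Remark 6** Teo et al. assume in addition that $J\ge0$. With $P:=\log_2(J(0)/C)$, their counts for $\epsilon<C$ and for $\epsilon\le H/2$ are, respectively,

$$P+1+\frac{2C}{\epsilon}\qquad\text{and}\qquad P+\frac{4H^*}{\lambda}\max(0,H-2C)+4\kappa\log\frac{H}{2\epsilon}.$$

These can fail as printed, and Appendix B shows why three repairs are needed:

- (i) $P$ should be replaced by $\max(P,0)$.
- (ii) $H-2C$ should be $2C-H$, which is the sign in their own proof.
- (iii) The second count should be rounded up to an integer no smaller than 2.

Theorem 5 implies both repaired counts. For the first this is immediate from (7). For the second, the inequality $\log x\le x-1$ at $x=2C/H$ gives

$$4\kappa\log\frac C\epsilon\ \le\ \frac{4H^*}{\lambda}(2C-H)+4\kappa\log\frac H{2\epsilon}.$$

The guarantee for the line search variant follows from the same argument.

**Theorem 7** *If the bounds $G$ and $H^*$ of Theorem 4 hold at every iteration, then BMRM with line search satisfies (7) for $0<\epsilon<C$.*

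## 3. Related Research

The rates, and the idea of measuring progress by moving weight $\eta$ onto the newest cut, are in Smola et al. (2007) and Teo et al. (2010). So is the idea of bounding $\|\nabla J(w_t)\|$ in terms of $\gamma_t$ in the smooth case. We keep both ideas. Zhang et al. (2010) showed that the order $1/\epsilon$ cannot be improved for this method.

The closest later work concerns the conditional gradient method of Frank and Wolfe (1956). Lacoste-Julien et al. (2013) simplified the analysis of the cutting plane algorithm for structural SVMs by identifying it with fully corrective Frank–Wolfe on the dual problem. Bach (2015) analyzed the dual conditional gradient method for general strongly convex regularizers. Inequality (4) is the standard one-step estimate of that literature, and the weights $\eta=1$ and $\eta=2/(t+2)$ are borrowed from it too (Dunn and Harshbarger, 1978; Jaggi, 2013; Bach, 2015). To apply these analyses to BMRM, one first needs a duality theorem that connects $w_t$ to a dual solution. Corollary 3 obtains this connection from (4) itself, by the familiar argument that no feasible direction improves a maximizer.

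A second line of work treats the null steps of proximal bundle methods (Liang and Monteiro, 2021; Díaz and Grimmer, 2023; Liang, 2024). The simplest argument of this kind that we know is that of Liang and Chen (2024), refined by Liao and Zheng (2026). For $\Omega=\frac12\|\cdot\|^2$ it combines

$$\epsilon_t-\epsilon_{t+1}\ge\tfrac\lambda2\|w_{t+1}-w_t\|^2\qquad\text{with}\qquad\epsilon_{t+1}\le2G\|w_{t+1}-w_t\|.$$

In that setting it is about as short as our proof, and its smooth version has a better constant than (6). It does not prove Theorem 4, for two reasons. First, it bounds the decrease from below by $\epsilon_{t+1}^2/(2C)$, whereas (5) involves the larger gap $\epsilon_t$. Second, it uses strong convexity, which the theorem does not assume. The unnormalized negative entropy considered by Teo et al., for instance, is not strongly convex. One cannot take for granted a reduction that modifies $\Omega^*$ outside $M_{t+1}$, since a smooth convex function on a convex set need not extend to the whole space with the same constant (Drori, 2018).

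Finally, the best mixture in Corollary 3 is the aggregate linearization of Kiwiel (1983), with the regularizer added. Averaging lower bounds so as to maximize their minimum is also the principle of optimal quadratic averaging (Drusvyatskiy et al., 2018).

## 4. Discussion and Conclusion

The simplification consists in removing ingredients; it does not rest on a new estimate. Table 1 lists what replaces each part of the original argument.

| Task | Teo et al. (2010) | This paper |
|---|---|---|
| Relate $w_t$ to the cuts | Lagrangian and strong duality (Theorem 2) | (4) for an old cut |
| Bound the progress | Lemmas 9–12 | (2), and (4) for the new cut |
| Use smoothness | Lemma 10 again, in two cases | One gradient step |
| Count iterations | Lemma 13, in two or three phases | $\eta=1$, then induction |
| Allow a line search | Lemmas 14–16 | One chain of inequalities |

Table 1: The steps of the two proofs.

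Compared with the conditional gradient route, the proof does not need to set up a dual problem or show that two algorithms are equivalent. Compared with the null step route, it does not need strong convexity, and it yields (5) exactly. We know of no shorter self-contained proof of the full theorem.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

Take $f\in\mathcal F_t$ from Corollary 3 and put $s_t:=a_{t+1}-a_f$. Every mixture of $f$ and $f_{t+1}$ lies below $J_{t+1}$. So Lemma 2, applied in $\mathcal F_{t+1}$ with $g=f_{t+1}$, gives

$$L_{t+1}-L_t\ \ge\ \eta\gamma_t-\frac{H^*\eta^2}{2\lambda}\|s_t\|^2\qquad(0\le\eta\le1). \tag{9}$$

As $a_f$ is an average of subgradients, $\|s_t\|\le2G$. Together with (2), this yields

$$\epsilon_{t+1}\ \le\ (1-\eta)\epsilon_t+\frac C2\eta^2\qquad(0\le\eta\le1). \tag{10}$$

The choice $\eta=\min(1,\epsilon_t/C)$ has $C\eta\le\epsilon_t$, so $\epsilon_t-\epsilon_{t+1}\ge\eta\epsilon_t/2$. This is (5).

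Now let $\|\nabla^2J\|\le H$. Since $J(w_t)=L_t+\gamma_t$ and $f\ge L_t$, every $w$ satisfies

$$J(w)\ \ge\ f_{t+1}(w)\ =\ f(w)+\gamma_t+\langle s_t,w-w_t\rangle\ \ge\ J(w_t)+\langle s_t,w-w_t\rangle.$$

Hence $s_t=\nabla J(w_t)$, and Taylor's theorem gives

$$L_t\ \le\ L_{t+1}\ \le\ J(w_t-s_t/H)\ \le\ J(w_t)-\frac{\|s_t\|^2}{2H}. \tag{11}$$

Thus $\|s_t\|^2\le2H\gamma_t$, and the right side of (9) is at least $(\eta-\kappa\eta^2)\gamma_t$. Taking $\eta=1/(2\kappa)$ and using (2) proves (6), provided this $\eta$ is at most 1.

To check this we may assume $\epsilon_1>0$, since otherwise all gaps vanish. Then $s_1=a_2-a_1\ne0$: two cuts with the same slope that both touch $J$ from below coincide, which would give $\gamma_1=0$. For $t=\eta=1$, inequality (9) reads $L_2\ge J(w_1)-H^*\|s_1\|^2/(2\lambda)$. Comparing this with (11) shows that $\kappa\ge1$. ■

### A.2 Proof of Theorem 5

Taking $t=\eta=1$ in (10) gives $\epsilon_2\le C/2$. If $\epsilon_t\le2C/(t+2)$, then (10) with $\eta=2/(t+2)$ gives

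$$\epsilon_{t+1}\ \le\ \frac{2C(t+1)}{(t+2)^2}\ \le\ \frac{2C}{t+3}.$$

So $\epsilon_t\le2C/(t+2)$ for all $t\ge2$. For $\epsilon<C$, the index $t=\lfloor2C/\epsilon\rfloor$ is at least 2 and has $\epsilon_t\le\epsilon$. This proves (7).

In the smooth case we may again assume $\epsilon_1>0$, so that $\kappa\ge1$. Then $\epsilon_2\le C/2\le Ce^{-2/(4\kappa)}$, and (6) gives $\epsilon_{t+1}\le e^{-1/(4\kappa)}\epsilon_t$. Hence $\epsilon_t\le Ce^{-t/(4\kappa)}$ for all $t\ge2$, which proves (8). ■

### A.3 Proof of Theorem 7

The derivation of (10) and (7) used the location of the cuts only through (2). For the variant we still have $L_t\le L_{t+1}\le U_{t+1}\le U_t$, so it suffices to show that $f_{t+1}(w_t)\ge U_t$. The point $w_t^c$ lies on the line that was searched, and $f_{t+1}$ is convex and lies below $J$. Therefore

$$U_t\ \le\ J(w_t^c)\ =\ f_{t+1}(w_t^c)\ \le\ (1-\theta)U_t+\theta f_{t+1}(w_t).$$

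Since $\theta>0$, the claim follows. ■

## Appendix B. The Printed Iteration Counts

These examples explain the repairs in Remark 6 and are not used in the proofs. In all of them $d=\lambda=1$ and $w_0=0$.

For (i), let $\Omega(w)=w^2/2$ and $R_{\rm emp}\equiv\delta>0$, with $G=H^*=H=1$. As $\delta\downarrow0$ with $\epsilon$ fixed, both printed counts tend to $-\infty$.

For (iii), let

$$\Omega(w)=\tfrac12(w-2.5)^2,\qquad R_{\rm emp}(w)=\sqrt{0.09+(w-0.4)^2}.$$

We may take $G=H^*=1$ and $H=8$, so that $C=4$ and $J(0)=3.625<C$. At $\epsilon=H/2=4$, the second count is 0 even after repairs (i) and (ii). But $w_1=3.3$, $L_1=-1.82$ and $U_1>3$. Hence $\epsilon_1>4$, and two iterations are needed.

For (ii), note that $\epsilon_2>0$ in the same example. Indeed, $R_{\rm emp}$ is strictly convex, so $J_2$ touches $J$ only at $w_0$ and $w_1$, and neither point minimizes $J$. Now replace $w$ by $w/\rho$ in both functions, with $\rho>1$. The constants become $G=1/\rho$, $H^*=\rho^2$ and $H=8/\rho^2$, while $C$, $J(0)$ and all gaps are unchanged. At $\epsilon=H/2$, the second count with only repairs (i) and (iii) equals 2. Yet $\epsilon<\epsilon_2$ once $\rho$ is large.
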